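\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Cvx}{\mathrm{Cvx}}
\newcommand{\Stop}{\mathrm{Stop}}

\title{Sample Complexity of Nested Expectations and Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
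The value of a sequential decision problem is a nested expectation, in which conditional means alternate with nonlinear maps.  With $T$ stages and Lipschitz maps, multilevel Monte Carlo reaches accuracy $\eps$ from $O(\eps^{-2}\log^{2T-2}(1/\eps))$ conditional samples.  For every fixed $T\ge2$, we determine the minimax sample complexity up to constant factors.  It is $\Theta(\eps^{-2}\log^{2T-2}(1/\eps))$ for Lipschitz maps.  It is $\Theta(\eps^{-2}\log^{T-1}(1/\eps))$ for scalar convex maps, for optimal stopping, and for planning with a generative model.  The lower bounds hold for all adaptive algorithms, and the second rate is attained by a new estimator.

We also treat optimal stopping when the horizon is not fixed.  For an arbitrary process with payoffs in $[0,1]$, we give an algorithm that uses $T^2\exp(O(\log^2(1/\eps)))$ samples.  This improves the bound $T^{O(1/\eps)}\exp(O(\eps^{-2}))$ of Goldberg and Chen.  In the other direction, a horizon of order $\log(1/\eps)$ already forces $\Omega(\eps^{-2-c})$ samples for a universal $c>0$.
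\end{abstract}

\tableofcontents

\section{Introduction}

Monte Carlo estimates the mean of a bounded random variable to accuracy $\eps$ from $O(\eps^{-2})$ samples, in any dimension.  The value of a sequential decision problem is a more complicated object.  It is the mean of a nonlinear function of a conditional mean, which may itself be built in the same way.  Such nested expectations arise in planning with a simulator~\citep{kmn}, in probabilistic programming and experimental design~\citep{rainforth}, and in option pricing~\citep{rogers,haugh}.

Optimal stopping is the basic example.  An agent observes $\xi_1,\ldots,\xi_T$ in order and may stop at date $t$ to collect a payoff $g_t$ that depends on the observations so far.  The best achievable expected payoff is
\[
v=\E\max\Bigl\{g_1,\ \E_1\max\bigl\{g_2,\ \ldots\ \E_{T-2}\max\{g_{T-1},\E_{T-1}g_T\}\ldots\bigr\}\Bigr],
\]
where $\E_t$ conditions on the first $t$ observations.  The process may be high dimensional and path dependent.  We assume only a simulator that can continue a given history.

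Near-ties show where the difficulty lies.  Take $T=2$ and replace $\E_1g_2$ by an average of $n$ samples.  If $g_1$ is within $n^{-1/2}$ of $\E_1g_2$, the maximum acquires a bias of order $n^{-1/2}$.  Plain nested sampling therefore needs $\eps^{-4}$ samples, and its bound for $T$ stages is $\eps^{-2T}$~\citep{rainforth}.  Multilevel Monte Carlo restores the rate $\eps^{-2}$ if near-ties are assumed to be rare~\citep{gilesgoda,muse}, or if the nonlinear maps are smooth~\citep{syedwang}.  Without such assumptions, the best bound known to us is $O(\eps^{-2}\log^{2T-2}(1/\eps))$, due to \c Sen, Hu, and Kuhn~\citep{sen}.

This leaves two questions.  The first is whether each nonsmooth stage really multiplies the cost, and if so by how much.  We know of no earlier lower bound for general algorithms at a fixed horizon beyond the $\Omega(\eps^{-2})$ needed for a single mean.  The second concerns long horizons, where the bound above is exponential in $T$.  Goldberg and Chen~\citep{goldbergchen} avoid this for optimal stopping, but their bound is exponential in $\eps^{-2}$ and its degree in $T$ grows like $1/\eps$.  One may ask whether either feature is necessary.

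\subsection{Main Results}

We answer the first question up to constant factors, and we show that the answer to the second is no.  Section~\ref{sec:setup} gives the precise model.

\paragraph{Lower Bound.}
For fixed $T\ge2$, every adaptive randomized algorithm needs
\[
\Omega\bigl(\eps^{-2}\log^{2T-2}(1/\eps)\bigr)
\qquad\text{and}\qquad
\Omega\bigl(\eps^{-2}\log^{T-1}(1/\eps)\bigr)
\]
samples for Lipschitz maps and for optimal stopping, respectively (Theorem~\ref{thm:lower}).  The first bound matches~\citep{sen}.  The second implies that, even with two dates, no unbiased estimator of the stopping value has uniformly bounded variance and expected cost.

\paragraph{Upper Bound.}
For convex maps, which include optimal stopping, we give an estimator that uses $O(\eps^{-2}\log^{T-1}(1/\eps))$ samples (Theorem~\ref{thm:upper}).  A convex stage therefore costs exactly one logarithm, and a Lipschitz stage exactly two.  The same argument gives the sample complexity $\Theta(\eps^{-2}\log^{H-1}(1/\eps))$ for $H$-step planning with finitely many actions and an arbitrary state space (Corollary~\ref{cor:planning}).

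\paragraph{Long Horizons.}
For optimal stopping with any horizon,
\[
T^2\exp\bigl(O(\log^2(1/\eps))\bigr)
\]
samples and operations suffice (Theorem~\ref{thm:long}).  The degree in $T$ is now an absolute constant, and the dependence on $1/\eps$ is quasi-polynomial.  Once $T\ge C\log(1/\eps)$, at least $\Omega(\eps^{-2-c})$ samples are needed (Corollary~\ref{cor:lower}).  These two bounds do not match.  We do not decide whether a bound polynomial in both $T$ and $1/\eps$ is possible.

\subsection{Proof Overview}

\paragraph{Lower Bound.}
We build a random tree in which every node has a hidden real type.  The type slightly tilts the distribution of the node's children and shifts their mean value.  We track the Fisher information about such a tilt that an algorithm can collect per sample, and we show that each added stage divides it by a large factor.

The new tilt is a sum of second differences at $n$ geometric scales $\delta$, each weighted by $1/\delta$.  A nonsmooth map can have second differences of order $\delta$ at all of these scales, so the effects on the value add up to order $n$.  The likelihood of whatever the algorithm has observed is smooth below some scale determined by the data.  Its weighted second differences therefore sum geometrically (Lemma~\ref{lem:second}).  This estimate holds for each transcript separately, which is why adaptive sampling does not help.  A Lipschitz map can be rough at every point of a Cantor set, and gains a factor $n^2$.  A maximum has one kink, so the $n$ scales must share the probability mass, and the gain is $n$.

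\paragraph{Upper Bound.}
A multilevel estimator with $L\asymp\log(1/\eps)$ levels loses one factor $L$ in cost and another in variance.  For a maximum of finitely many means we remove the second loss.  We keep a candidate maximizer and add a correction only at levels where the candidate changes.  A test with early exit makes false changes rare, while keeping a level cheap when the candidate is good.  The candidate's suboptimality takes finitely many values, so only $O(1)$ levels contribute variance in expectation (Proposition~\ref{prop:max}).

\paragraph{Long Horizons.}
A date can be skipped if an equally good payoff is almost certain to come later.  Testing this by simulation leaves $O(\eps^{-3})$ dates (Lemma~\ref{lem:thin}).  We then show that the dual iteration of Chen and Glasserman~\citep{chenglasserman} halves the uniform error at every step, whatever the horizon (Lemma~\ref{lem:halve}).  So $O(\log(1/\eps))$ levels of nesting suffice, and each multiplies the cost by a polynomial in $1/\eps$.

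\subsection{Related Work}

\paragraph{Nested Monte Carlo.}
Rainforth et al.~\citep{rainforth} analyze plain nested sampling at arbitrary depth.  Multilevel Monte Carlo~\citep{giles} and its randomized form~\citep{rheeglynn,blanchetglynn} underlie the faster methods.  Syed and Wang~\citep{syedwang} obtain cost $O(\eps^{-2})$ for smooth maps and $O(\eps^{-2-\delta})$, for any $\delta>0$, for Lipschitz maps.  \c Sen, Hu, and Kuhn~\citep{sen} prove the polylogarithmic bound quoted above, also for vector-valued maps, and extend it to optimization.  The Lipschitz half of Theorem~\ref{thm:upper} is their result.  We include its short proof because Section~\ref{sec:long} uses the same lemma.

\paragraph{Adaptive Sampling and Planning.}
Adaptive inner sample sizes have been used for nested probabilities under density assumptions~\citep{broadie,gileshajiali}.  Our repeated test with early exit follows the idea of sequential thresholding~\citep{malloy}.  Kearns, Mansour, and Ng~\citep{kmn} introduced planning at a cost independent of the number of states, with a lower bound driven by a growing effective horizon.  Grill, Valko, and Munos~\citep{grill} give instance-dependent bounds.  Our lower bound applies at a fixed horizon.  Its comparison of a prior with Fisher information is in the spirit of the van Trees inequality~\citep{gilllevit}.

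\paragraph{Duality in Optimal Stopping.}
Martingale duals for simulation are due to Rogers~\citep{rogers} and to Haugh and Kogan~\citep{haugh}.  Chen and Glasserman~\citep{chenglasserman} introduce the iteration that we use and prove that it converges.  Goldberg and Chen~\citep{goldbergchen} study a different dual expansion, whose worst-case error after $j$ steps has order $1/j$.  To our knowledge, the horizon-free rate $2^{-j}$ in Lemma~\ref{lem:halve} is new.  Its proof uses a threshold rule, as is common for prophet inequalities.  For the first step alone, the inequality of Hill and Kertz~\citep{hillkertz} gives the sharper constant $1/e$.

\paragraph{Organization.}
The model is in Section~\ref{sec:setup}.  The lower bound occupies Section~\ref{sec:lower}, and the matching estimators are in Section~\ref{sec:upper}.  Section~\ref{sec:long} treats long horizons.

\section{Basic Setup}\label{sec:setup}

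\subsection{Nested Expectations}

Let $\xi_1,\ldots,\xi_T$ take values in standard Borel spaces.  Write $h_t=(\xi_1,\ldots,\xi_t)$ for a history, and write $\E_t$ and $\Prob_t$ for expectation and probability given $h_t$.  All functions are assumed measurable.

\begin{definition}[Nested Expectation]
An instance consists of such a process, a terminal function $f_T(h_T)\in[0,1]$, and $1$-Lipschitz maps $f_t(h_t,\cdot):[0,1]\to[0,1]$ for $1\le t<T$.  Its value is $v:=\E V_1$, where
\[
V_T:=f_T(h_T),
\qquad
V_t:=f_t\bigl(h_t,\E_tV_{t+1}\bigr)\quad(t<T).
\]
\end{definition}

Let $\Lip$ be the class of all instances, and let $\Cvx$ be the subclass in which every $f_t(h_t,\cdot)$ is convex.  The class $\Stop\subset\Cvx$ consists of instances with $f_T=g_T$ and $f_t(h_t,m)=\max\{g_t(h_t),m\}$, for payoffs $g_t\in[0,1]$.

For $\Stop$ we use the standard facts about the Snell envelope.  The process $V$ is the smallest supermartingale dominating $g$, and $v=\sup_\tau\E g_\tau$ over stopping times.  The first date $\tau^*$ with $V_t=g_t$ is optimal, and $V$ stopped at $\tau^*$ is a martingale.

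\subsection{Minimax Sample Complexity}

An algorithm knows the maps $f_t$ but not the law of the process.  In one \emph{call}, it submits the empty history or a previously generated history $h_t$ with $t<T$.  It receives an extension $h_{t+1}$ drawn afresh from the conditional law.  Calls may be chosen adaptively and at random.

For a class $\mathcal C$, let $\SC_{\mathcal C}(T,\eps)$ be the least $N$ for which some algorithm makes at most $N$ calls and returns $\widehat v$ with
\[
\Prob\bigl[|\widehat v-v|\le\eps\bigr]\ge\frac23
\]
on every $T$-stage instance in $\mathcal C$.  By Markov's inequality, lower bounds on this quantity also apply, up to constants, to root mean squared error and expected cost.  The letters $c$ and $C$ denote positive constants that may change from line to line.  They are universal unless stated otherwise.

\section{The Lower Bound}\label{sec:lower}

We reduce estimation to a test between two distributions over instances.  The instances are assembled from the leaves upward, and every stage reduces the information that one call can provide.

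\subsection{Main Result}

\begin{theorem}[Lower Bound for Nested Expectations]\label{thm:lower}
There is a universal $c>0$ such that, for all integers $k,n\ge1$ and all $0<\eps\le2^{-7nk}/12$,
\[
\SC_{\Lip}(k+1,\eps)\ge c\,(cn^2)^k\,\eps^{-2},
\qquad
\SC_{\Stop}(k+1,\eps)\ge c\,(cn)^k\,\eps^{-2}.
\]
\end{theorem}

\begin{corollary}[Fixed and Logarithmic Horizons]\label{cor:lower}
For fixed $T\ge2$, as $\eps\to0$,
\[
\SC_{\Lip}(T,\eps)=\Omega\bigl(\eps^{-2}\log^{2T-2}(1/\eps)\bigr),
\qquad
\SC_{\Stop}(T,\eps)=\Omega\bigl(\eps^{-2}\log^{T-1}(1/\eps)\bigr).
\]
Moreover, $\SC_{\Stop}(T,\eps)\ge c\,\eps^{-2-c}$ whenever $\eps$ is sufficiently small and $T\ge C\log(1/\eps)$.
\end{corollary}

\begin{proof}
Put $\ell=\log_2(1/(12\eps))$.  For the first claim, take $k=T-1$ and $n=\lfloor\ell/(7k)\rfloor$.  For the second, fix $n$ so that $cn\ge2$ in Theorem~\ref{thm:lower}, and take $k=\lfloor\ell/(7n)\rfloor$.  Adding initial dates with payoff zero extends the horizon without changing the value.
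\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}.

\subsection{The Candidate Processes}

A \emph{layer} is a triple $(\rho,u,s)$.  Here $\rho$ is a finitely supported distribution of real \emph{types}.  The functions $u$ and $s$ are defined on its support and satisfy
\[
0\le u\le1,
\qquad
\int s\,d\rho=0,
\qquad
\int su\,d\rho=1.
\]
Its \emph{mean} is $a:=\int u\,d\rho$, and its \emph{radius} is $r:=1/(2\|s\|_\infty)\le1/2$.  For $|\theta|\le r$, define the tilted distribution
\[
\rho_\theta:=(1+\theta s)\rho.
\]
Its density with respect to $\rho$ lies in $[1/2,3/2]$, and $\int u\,d\rho_\theta=a+\theta$.

We will construct layers $(\rho_j,u_j,s_j)$ for $0\le j\le k$, with means $a_j$ and radii $r_j$.  Layer $0$ is
\[
\rho_0=\operatorname{Unif}\{0,1\},
\qquad
u_0(y)=y,
\qquad
s_0(y)=4y-2.
\]
Layer $j+1$ will be supported on $[-r_j,r_j]$ and satisfy
\begin{equation}\label{eq:compatible}
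u_{j+1}(\theta)=F_{j+1}(a_j+\theta)
\end{equation}
for a $1$-Lipschitz map $F_{j+1}:[0,1]\to[0,1]$.

The layers define an idealized tree.  A node of height $j+1$ and type $\theta$ has infinitely many children of height $j$, with independent types drawn from $(\rho_j)_\theta$.  Nodes of height $0$ are leaves, and their types are observed.  All other types are hidden.

An \emph{exploration} of a node is a deterministic adaptive procedure with a bounded number of calls.  Each call picks an already reached nonleaf node in the subtree and reaches its next child.  Let $N$ be the number of calls and $\mathcal E$ the transcript.

\begin{definition}[Information Rate]
Layer $j$ has rate $\lambda$ if every exploration of a node of height $j$ with type $\theta\sim\rho_j$ satisfies
\[
\E\Bigl[\bigl(\E[s_j(\theta)\mid\mathcal E]\bigr)^2\Bigr]\le\lambda\,\E[1+N].
\]
\end{definition}

The added $1$ pays for the call that reached the node.  Layer $0$ has rate $4$.

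\subsection{The Likelihood of an Exploration}

In this subsection and the next two, $(\rho,u,s)$ is layer $j$, with mean $a$, radius $r$, and rate $\lambda$.  Fix an exploration of a node of height $j+1$.  Let $\Prob_\theta$ be the law of its transcript when the node has type $\theta\in[-r,r]$.

Let $z_i$ be the posterior mean of $s$ for the $i$-th child, under the prior $\rho$, given the explored part of that child's subtree.  Set $z_i=0$ if the child is not reached.  Define
\[
\Lambda(\theta):=\prod_i(1+\theta z_i),
\qquad
I:=\sum_iz_i^2,
\qquad
R(\theta):=|(\log\Lambda)'(\theta)|+2\sqrt I.
\]
Since $|\theta z_i|\le1/2$,
\begin{equation}\label{eq:curvature}
-4I\le(\log\Lambda)''(\theta)=-\sum_i\frac{z_i^2}{(1+\theta z_i)^2}\le0.
\end{equation}

\begin{lemma}[Information Adds over Children]\label{lem:likelihood}
For $|\theta|\le r$, we have $d\Prob_\theta/d\Prob_0=\Lambda(\theta)$ and
\[
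\E_\theta I\le3\lambda\,\E_\theta N,
\qquad
\E_\theta R(\theta)^2\le48\lambda\,\E_\theta N.
\]
\end{lemma}

\begin{proof}
A transcript specifies a finite tree and the values of its leaves.  The exploration is deterministic, so the probability of the transcript is the probability of those leaf values on that tree.  This probability is a product over the children.  By Bayes' rule, replacing $\rho$ by $\rho_\theta$ multiplies the $i$-th factor by $1+\theta z_i$.

Draw the complete subtrees of all children in advance, and condition on all of them except the $i$-th.  This determines whether child $i$ is reached.  If it is, the calls below it form an exploration of that child, with posterior mean $z_i$.  Let $N_i$ count those calls together with the call that reached the child.  Comparing $\rho_\theta$ with $\rho$ twice gives, conditionally,
\[
\E_{\rho_\theta}z_i^2
\le\tfrac32\,\E_\rho z_i^2
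\le\tfrac32\lambda\,\E_\rho N_i
\le3\lambda\,\E_{\rho_\theta}N_i.
\]
Remove the conditioning and sum over $i$ to get the bound on $\E_\theta I$.

There are finitely many transcripts and $\E_0\Lambda(\theta)=1$.  Differentiating twice gives $\E_\theta[\Lambda''(\theta)/\Lambda(\theta)]=0$.  By \eqref{eq:curvature},
\[
\E_\theta\bigl[(\log\Lambda)'(\theta)^2\bigr]=-\E_\theta(\log\Lambda)''(\theta)\le4\E_\theta I.
\]
Hence $\E_\theta R(\theta)^2\le16\E_\theta I$.
\end{proof}

Write $\Delta_\delta(x):=\Lambda(x+\delta)-2\Lambda(x)+\Lambda(x-\delta)$.  The next bound holds for every transcript.

\begin{lemma}[Second Differences of the Likelihood]\label{lem:second}
Let $[x-\delta,x+\delta]\subseteq[-r,r]$ and $\mathcal Y=\{x-\delta,x,x+\delta\}$.  If $y\in\mathcal Y$ and $\delta R(y)\le1$, then
\[
|\Delta_\delta(x)|\le67\,\delta^2R(y)^2\Lambda(y).
\]
In all cases,
\[
|\Delta_\delta(x)|\le67\sum_{y\in\mathcal Y}\min\{1,\delta^2R(y)^2\}\Lambda(y).
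\]
\end{lemma}

\begin{proof}
Suppose $\delta R(y)\le1$, and let $w\in[x-\delta,x+\delta]$.  We have $|w-y|\le2\delta$ and $4I\le R(y)^2$.  So \eqref{eq:curvature} gives
\[
|(\log\Lambda)'(w)|\le R(y)+2\delta R(y)^2\le3R(y).
\]
Concavity of $\log\Lambda$ gives $\Lambda(w)\le e^{2\delta R(y)}\Lambda(y)\le e^2\Lambda(y)$.  The two terms of $\Lambda''/\Lambda=((\log\Lambda)')^2+(\log\Lambda)''$ have opposite signs, so
\[
|\Lambda''(w)|\le9e^2R(y)^2\Lambda(y).
\]
The first claim follows from $|\Delta_\delta(x)|\le\delta^2\sup_w|\Lambda''(w)|$ and $9e^2<67$.  If no $y\in\mathcal Y$ has $\delta R(y)\le1$, the second claim is the triangle inequality.
\end{proof}

Both constructions below use the scales
\[
\delta_l:=r\,4^{-l},\qquad l=1,\ldots,n.
\]
Summing two geometric series shows that, for every $R\ge0$,
\begin{equation}\label{eq:geometric}
\sum_{l=1}^n\delta_l^{-1}\min\{1,\delta_l^2R^2\}\le3R.
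\end{equation}

\subsection{Adding a Lipschitz Stage}

\begin{proposition}[A Lipschitz Stage Gains a Factor $n^2$]\label{prop:lip-layer}
There is a next layer $(\rho',u',s')$ satisfying \eqref{eq:compatible}, with rate $C\lambda/n^2$ and $\|s'\|_\infty\le2^{7n}\|s\|_\infty$.
\end{proposition}

\begin{proof}
Let $\omega_1,\ldots,\omega_n$ be independent and uniform on $\{-1,0,1\}$, and let $\rho'$ be the law of $\theta=\sum_l\delta_l\omega_l$.  Then $|\theta|\le r/3$.  If two digit strings first differ at position $l$, their types differ by at least $\delta_l-2\sum_{i>l}\delta_i\ge\delta_l/3$.  So $\theta$ determines its digits, and we may define
\[
u'(\theta):=\frac14\sum_l\delta_l\omega_l^2,
\qquad
s'(\theta):=\frac{18}{n}\sum_l\frac{\omega_l^2-2/3}{\delta_l}.
\]
For the same two strings, the values of $u'$ differ by at most $\frac14\sum_{i\ge l}\delta_i\le\delta_l/3$.  Thus $a+\theta\mapsto u'(\theta)$ extends to a $1$-Lipschitz map $[0,1]\to[0,1]$.

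The variables $\omega_l^2$ are independent, with mean $2/3$ and variance $2/9$.  Hence $\int s'\,d\rho'=0$ and $\int s'u'\,d\rho'=1$.  Also $\|s'\|_\infty\le12/\delta_n=24\cdot4^n\|s\|_\infty$, which is at most $2^{7n}\|s\|_\infty$.

To bound the rate, fix a transcript and a position $l$.  Put $x=\theta-\delta_l\omega_l$.  With the other digits fixed, the average of $(\omega_l^2-2/3)\Lambda(\theta)$ over $\omega_l$ is $\Delta_{\delta_l}(x)/9$.  Lemma~\ref{lem:second} therefore gives
\[
\left|\int(\omega_l^2-2/3)\Lambda\,d\rho'\right|
\le\frac{67}{3}\int\min\{1,\delta_l^2R^2\}\Lambda\,d\rho'.
\]
Multiply by $18/(n\delta_l)$, sum over $l$, and use \eqref{eq:geometric}:
\[
\left|\int s'\Lambda\,d\rho'\right|\le\frac Cn\int R\Lambda\,d\rho'.
\]
The posterior of $\theta$ is proportional to $\Lambda\rho'$.  So this inequality says that
\[
|\E[s'(\theta)\mid\mathcal E]|\le\frac Cn\,\E[R(\theta)\mid\mathcal E].
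\]
Jensen's inequality and Lemma~\ref{lem:likelihood} now give
\[
\E\Bigl[\bigl(\E[s'(\theta)\mid\mathcal E]\bigr)^2\Bigr]
\le\frac{C}{n^2}\int\E_\theta R(\theta)^2\,\rho'(d\theta)
\le\frac{C\lambda}{n^2}\,\E N.\qedhere
\]
\end{proof}

\subsection{Adding a Stopping Date}

For a maximum, all the second differences must be centered at the kink.  We place half of the mass there.  This lets us charge every scale to the calls that the algorithm makes at an exact tie.

\begin{proposition}[A Stopping Date Gains a Factor $n$]\label{prop:stop-layer}
There is a next layer $(\rho',u',s')$ satisfying \eqref{eq:compatible} with the map $m\mapsto\max\{a,m\}$, with rate $C\lambda/n$ and $\|s'\|_\infty\le2^{7n}\|s\|_\infty$.
\end{proposition}

\begin{proof}
Let $\Theta=\{\pm\delta_1,\ldots,\pm\delta_n\}$.  Let $\rho'$ give mass $1/2$ to $0$ and mass $1/(4n)$ to each point of $\Theta$.  Set
\[
u'(\theta):=a+\max\{0,\theta\},
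\qquad
s'(\pm\delta_l):=\frac4{\delta_l},
\qquad
s'(0):=-\frac4n\sum_l\frac1{\delta_l}.
\]
Then $\int s'\,d\rho'=0$, $\int s'u'\,d\rho'=1$, and $\|s'\|_\infty=4/\delta_n=8\cdot4^n\|s\|_\infty$.

The posterior mean of $s'$ equals $U/(nZ)$, where
\[
U:=\sum_l\frac{\Delta_{\delta_l}(0)}{\delta_l},
\qquad
Z:=\int\Lambda\,d\rho'=\frac12+\frac1{4n}\sum_{\theta\in\Theta}\Lambda(\theta).
\]
The marginal law of the transcript has density $Z$ with respect to $\Prob_0$.  Hence
\begin{equation}\label{eq:stop-goal}
\E\Bigl[\bigl(\E[s'(\theta)\mid\mathcal E]\bigr)^2\Bigr]=\frac1{n^2}\,\E_0\frac{U^2}{Z}.
\end{equation}

Write $R=R(0)$, and recall that $\Lambda(0)=1$.  At scales with $\delta_lR\le1$, use the first part of Lemma~\ref{lem:second}.  At the other scales, use $|\Delta_{\delta_l}(0)|\le2+\Lambda(\delta_l)+\Lambda(-\delta_l)$.  By \eqref{eq:geometric},
\[
|U|\le CR+\sum_{\theta\in\Theta}\frac{\Lambda(\theta)}{|\theta|}\1\{|\theta|R>1\}.
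\]
By Cauchy--Schwarz, the square of the last sum is at most $4nZ\sum_{\theta}\theta^{-2}\Lambda(\theta)\1\{|\theta|R>1\}$.  Since $Z\ge1/2$,
\begin{equation}\label{eq:stop-split}
\E_0\frac{U^2}{Z}\le C\,\E_0R^2+8n\sum_{\theta\in\Theta}\theta^{-2}\,\Prob_\theta\bigl[|\theta|R>1\bigr].
\end{equation}

We next replace $\Prob_\theta$ by $\Prob_0$.  Let $z^{(t)}$, $\Lambda^{(t)}$, and $R^{(t)}$ be the quantities computed after $t$ calls, and let $R^*=\max_tR^{(t)}$.  Fix $\theta\in\Theta$, and let $\sigma$ be the first $t$ with $|\theta|R^{(t)}>1$.  A call changes only one $z_i$, and by at most $2\|s\|_\infty=1/r$.  On $\{\sigma<\infty\}$ we therefore have
\[
\Bigl|\sum_iz^{(\sigma)}_i\Bigr|\le\frac1{|\theta|}+\frac1r\le\frac2{|\theta|},
\qquad
\Lambda^{(\sigma)}(\theta)\le\exp\Bigl(\theta\sum_iz_i^{(\sigma)}\Bigr)\le e^2.
\]
Changing measure at time $\sigma$ gives
\[
\Prob_\theta\bigl[|\theta|R>1\bigr]\le\Prob_\theta[\sigma<\infty]\le e^2\,\Prob_0\bigl[|\theta|R^*>1\bigr].
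\]
A geometric series gives $\sum_{\theta\in\Theta}\theta^{-2}\1\{|\theta|R^*>1\}\le3(R^*)^2$.  The right side of \eqref{eq:stop-split} is thus at most $Cn\,\E_0(R^*)^2$.

Under $\Prob_0$, each $z_i^{(t)}$ is the conditional mean of $s$ at child $i$ given the first $t$ calls.  So $z^{(t)}$ is a vector martingale, and its convex function $R^{(t)}=|\sum_iz_i^{(t)}|+2\|z^{(t)}\|_2$ is a nonnegative submartingale.  Doob's inequality and Lemma~\ref{lem:likelihood} give
\[
\E_0(R^*)^2\le4\E_0R^2\le192\lambda\,\E_0N\le384\lambda\,\E N,
\]
where the last step uses $\rho'(\{0\})=1/2$.  Substituting in \eqref{eq:stop-goal} proves the claim.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Starting from layer $0$, apply Proposition~\ref{prop:lip-layer} $k$ times for $\Lip$, or Proposition~\ref{prop:stop-layer} $k$ times for $\Stop$.  Layer $k$ has rate $\lambda_k=4(C/n^2)^k$ or $\lambda_k=4(C/n)^k$, respectively.  Its radius is at least $2^{-7nk}/4\ge3\eps$.  Give the root height $T=k+1$ and type $\theta\in\{0,3\eps\}$.

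Consider an exploration of the root with at most $N$ calls.  We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\E_0z_i=0$.  Lemma~\ref{lem:likelihood} then gives
\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}(\Prob_0\,\|\,\Prob_{3\eps})=-\E_0\log\Lambda(3\eps)\le9\eps^2\,\E_0I\le27\eps^2\lambda_kN.
\end{equation}
Conditioning on an independent seed extends this bound to randomized explorations.

It remains to pass to actual instances.  Keep only the first $B$ children of every node in the random tree.  Given this finite tree, let the process move to a uniformly random child at each step.  For $t<T$, the observation $\xi_t$ is the index of that child, and $\xi_T$ is the type of the leaf.  Put $f_T=\xi_T$ and $f_t(h_t,\cdot)=F_{T-t}$.  These maps do not depend on the hidden types, and the instance lies in the required class.

An average of $B$ independent variables in $[0,1]$ is within $B^{-1/2}$ of its mean in $L^1$.  By \eqref{eq:compatible} and induction on the height, the value of the instance satisfies
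\[
\E|v-(a_k+\theta)|\le TB^{-1/2}.
\]
An algorithm making $N$ calls draws some child twice with probability at most $N^2/B$.  Up to this total variation error, its view is a randomized exploration of the idealized tree, with independent random indices attached to the nodes.

Suppose the algorithm is $\eps$-accurate with probability $2/3$ on every instance.  Compare its output with $a_k+3\eps/2$.  For large $B$, this gives a randomized exploration that identifies $\theta$ with probability at least $3/5$ under each hypothesis.  The two transcript laws are then at total variation distance at least $1/5$.  By Pinsker's inequality their divergence is at least $2/25$, so \eqref{eq:kl} yields $N\ge1/(400\lambda_k\eps^2)$.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

We work backward through the stages, maintaining a nearly unbiased random estimate of $V_t$.  The quantity to control is the product of its second moment and its expected cost.

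\subsection{Samplers and Randomized Telescoping}

A \emph{sampler} is a randomized procedure whose independent runs give identically distributed outputs.  We build new samplers by running old ones.  The decision to start a run always depends only on earlier runs and on independent randomness.  The expected total cost is therefore at most the expected number of runs times the largest expected cost of one run.

We use the randomized telescoping sum of Rhee and Glynn~\citep{rheeglynn} in the following form.

\begin{lemma}[Randomized Telescoping]\label{lem:telescope}
Let $D_0,\ldots,D_L$ be square-integrable random variables.  Let $J\in\{0,\ldots,L\}$ be independent of them, with $\Prob[J\ge l]=4^{-l}$ for $0\le l\le L$.  Then $Y:=\sum_{l\le J}4^lD_l$ satisfies
\[
\E Y=\sum_{l=0}^L\E D_l,
\qquad
\E Y^2\le3\sum_{l=0}^L4^l\,\E D_l^2.
\]
\end{lemma}

\begin{proof}
The first identity follows from independence.  With $b_l=2^l(\E D_l^2)^{1/2}$,
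\[
\E Y^2=\sum_{l,l'}4^{\min\{l,l'\}}\E[D_lD_{l'}]\le\sum_{l,l'}2^{-|l-l'|}b_lb_{l'}\le3\sum_lb_l^2.\qedhere
\]
\end{proof}

The standard multilevel estimator for a Lipschitz map follows.

\begin{lemma}[A Lipschitz Function of a Mean]\label{lem:lip-sampler}
Let $X$ be an $\R^d$-valued sampler with $\E\|X\|_2^2\le\sigma^2$, and let $f:\R^d\to\R$ be $1$-Lipschitz.  For every integer $L\ge1$, there is a sampler $Y$ that uses $L+1$ runs of $X$ in expectation and satisfies
\[
|\E Y-f(\E X)|\le\sigma2^{-L},
\qquad
\E(Y-f(0))^2\le30L\sigma^2.
\]
\end{lemma}

\begin{proof}
Let $\bar X_l$ be the average of $4^l$ fresh runs.  Put $D_0=f(\bar X_0)-f(0)$ and $D_l=f(\bar X_l)-f(\bar X_{l-1})$.  Since $\E\|\bar X_l-\E X\|_2^2\le\sigma^24^{-l}$, we have $\E D_0^2\le\sigma^2$ and $\E D_l^2\le9\sigma^24^{-l}$.  Apply Lemma~\ref{lem:telescope}, generating only the levels $l\le J$, and add $f(0)$.  The result has mean $\E f(\bar X_L)$.
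\end{proof}

\subsection{A Sampler for the Largest Mean}

For a maximum, we can keep the cost of Lemma~\ref{lem:lip-sampler} and remove the factor $L$ from its second moment.  No separation between the means is assumed.

\begin{proposition}[The Largest of Finitely Many Means]\label{prop:max}
Let $X_1,\ldots,X_q$ be real samplers with means $\mu_a$ and $\E X_a^2\le\sigma^2$.  For every integer $L\ge1$, there is a sampler $Y$ that uses at most $C_qL$ runs in expectation and satisfies
\[
\bigl|\E Y-\max_a\mu_a\bigr|\le C_q\sigma2^{-L},
\qquad
\E Y^2\le C_q\sigma^2.
\]
The constant $C_q$ depends only on $q$.
\end{proposition}

\begin{proof}
Rescale so that $\sigma=1$.  Constants in this proof may depend on $q$.

\paragraph{The Candidates.}
Set $a_0=1$ and $i_*=\lceil\log_2(2L)\rceil$.  Level $l\in\{1,\ldots,L\}$ chooses $a_l$ in at most $i_*$ rounds.  In round $i$, estimate each $\mu_a$ by the median $\widehat\mu_a$ of three independent averages of $4^l2^i$ fresh runs.  If
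\[
\max_a\widehat\mu_a-\widehat\mu_{a_{l-1}}\le2^{-l},
\]
set $a_l=a_{l-1}$ and exit the level.  If no round exits, let $a_l$ maximize the estimates from round $i_*$.

Let $e_{l,i}=\max_a|\widehat\mu_a-\mu_a|$ be the error in round $i$.  For the analysis, define it also for rounds that are never executed.  A median errs by more than $x$ only if two of the three averages do.  Chebyshev's inequality gives
\begin{equation}\label{eq:round-tail}
\Prob[e_{l,i}>x]\le3q\,4^{-i}(2^lx)^{-4}.
\end{equation}

Let $\gamma_l=\max_a\mu_a-\mu_{a_l}$.  Whether or not the level exits early, $\gamma_l\le2^{-l}+2\max_ie_{l,i}$.  Hence
\[
\Prob[\gamma_l\ge x]\le C(2^lx)^{-4}\qquad\text{for all }x>0.
\]
This also holds for $l=0$, because $\gamma_0\le2$.  Now $\gamma_l$ takes values in a fixed set of at most $q$ numbers.  Summing over the positive numbers $x$ in that set,
\begin{equation}\label{eq:gap-sum}
\sum_{l=0}^L4^l\,\E\gamma_l^2
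\le\sum_x\sum_{l\ge0}\min\bigl\{(2^lx)^2,\ C(2^lx)^{-2}\bigr\}\le C.
\end{equation}
The constant does not depend on $L$.

\paragraph{Active and Quiet Levels.}
Call level $l$ \emph{active} if $\gamma_{l-1}>2^{-l-1}$, and \emph{quiet} otherwise.  By \eqref{eq:gap-sum} and Markov's inequality, the expected number of active levels is at most $C$.  Any level uses at most $CL4^l$ runs.

In a quiet level, round $i$ fails to exit only if $e_{l,i}>2^{-l-2}$.  The errors at level $l$ are independent of $a_{l-1}$, so by \eqref{eq:round-tail} this has conditional probability at most $C4^{-i}$.  A quiet level therefore uses at most $C4^l\sum_i2^i4^{-i}\le C4^l$ runs in expectation.  It changes the candidate with probability at most $C4^{-i_*}\le C/L$.  Combining the two cases,
\begin{equation}\label{eq:switches}
\sum_{l=1}^L\Prob[a_l\ne a_{l-1}]\le C.
\end{equation}

\paragraph{The Estimator.}
Let $D_0$ be one fresh run of $X_{a_0}$.  If $a_l=a_{l-1}$, set $D_l=0$.  Otherwise let $D_l$ be the average of $4^l$ fresh copies of $X_{a_l}-X_{a_{l-1}}$.  Form $Y$ as in Lemma~\ref{lem:telescope}, executing only the levels $l\le J$.

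The means telescope to $\E Y=\E\mu_{a_L}$, and $\E\gamma_L\le C2^{-L}$ by \eqref{eq:gap-sum}.  For $l\ge1$,
\[
4^l\,\E D_l^2\le2\,\Prob[a_l\ne a_{l-1}]+4^l\,\E\bigl[\gamma_l^2+\gamma_{l-1}^2\bigr].
\]
So \eqref{eq:gap-sum} and \eqref{eq:switches} give $\E Y^2\le C$.  Finally, the expected number of runs is at most
\[
1+\sum_{l=1}^L4^{-l}\Bigl(C4^l+CL4^l\,\Prob[\text{level $l$ is active}]\Bigr)\le CL.\qedhere
\]
\end{proof}

\subsection{Sample Complexity}

\begin{theorem}[Exact Rates at a Fixed Horizon]\label{thm:upper}
Fix $T\ge2$.  As $\eps\to0$,
\[
\SC_{\Lip}(T,\eps)=\Theta\bigl(\eps^{-2}\log^{2T-2}(1/\eps)\bigr),
\]
and both $\SC_{\Cvx}(T,\eps)$ and $\SC_{\Stop}(T,\eps)$ are
\[
\Theta\bigl(\eps^{-2}\log^{T-1}(1/\eps)\bigr).
\]
\end{theorem}

\begin{proof}
The lower bounds are in Corollary~\ref{cor:lower}.  For the upper bounds, let $L=\lceil2\log_2(1/\eps)\rceil$.  We construct a sampler for each $V_t(h_t)$ with bias at most $b_t$, second moment at most $\sigma_t^2$, and at most $\kappa_t-1$ expected calls.  We keep $\sigma_t\ge1$.  At $t=T$, take $b_T=0$ and $\sigma_T=\kappa_T=1$.

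Given $h_t$, extend it by one call and run the sampler for $V_{t+1}$.  This is a sampler $X$ for $\E_tV_{t+1}$, with bounds $b_{t+1}$ on its bias, $\sigma_{t+1}^2$ on its second moment, and $\kappa_{t+1}$ on its expected cost.  Write $f=f_t(h_t,\cdot)$.

For a Lipschitz stage, extend $f$ to $\R$ by clipping its argument, and apply Lemma~\ref{lem:lip-sampler}.  We may take
\[
b_t=b_{t+1}+\sigma_{t+1}2^{-L},
\qquad
\sigma_t^2=CL\sigma_{t+1}^2,
\qquad
\kappa_t=CL\kappa_{t+1}.
\]

For a convex stage, write
\[
f(m)=f(0)+f'(0+)\,m+\int\max\{0,m-y\}\,\nu(dy),
\]
where $\nu$ is a nonnegative measure on $(0,1)$ of mass $|\nu|\le2$.  The right side is a $1$-Lipschitz extension of $f$ to $\R$.  Draw $y\sim\nu/|\nu|$, and let $Y$ be the output of Proposition~\ref{prop:max} for the two samplers $0$ and $X-y$.  Return $f(0)+f'(0+)X+|\nu|Y$, omitting the last term if $\nu=0$.  Now we may take
\[
b_t=b_{t+1}+C\sigma_{t+1}2^{-L},
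\qquad
\sigma_t^2=C\sigma_{t+1}^2,
\qquad
\kappa_t=CL\kappa_{t+1}.
\]

In both cases $b_1\le\eps/2$ for small $\eps$.  Draw $\lceil24\sigma_1^2/\eps^2\rceil$ independent histories $h_1$, run the sampler for $V_1$ on each, and average.  By Chebyshev's inequality, the error exceeds $\eps$ with probability at most $1/6$.  Abort if the number of calls exceeds six times the bound on its expectation, which happens with probability at most $1/6$.  The total is $O(\sigma_1^2\kappa_1\eps^{-2})$ calls.  The product $\sigma_1^2\kappa_1$ equals $(CL^2)^{T-1}$ for $\Lip$ and $(CL)^{T-1}$ for $\Cvx$.
\end{proof}

\subsection{Planning with a Generative Model}

Consider a Markov decision process with $H$ steps, $q$ actions, an arbitrary state space, and random rewards in $[0,1]$.  A call submits an action at the initial state or at a previously generated state.  It returns a reward and a next state.

\begin{corollary}[Fixed-Horizon Planning]\label{cor:planning}
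Fix $H,q\ge2$.  The minimax number of calls needed to estimate the optimal value of the initial state within $\eps$, with probability $2/3$, is $\Theta(\eps^{-2}\log^{H-1}(1/\eps))$.
\end{corollary}

\begin{proof}
A sampler for an action value makes one call and adds the reward to a sampled value of the next state.  Proposition~\ref{prop:max} turns the $q$ action-value samplers into a sampler for the state value.  Apply it at steps $H,\ldots,2$, with $L$ as above.  Each initial action value then has a sampler with bias $O(2^{-L})$, second moment $O(1)$, and expected cost $O(L^{H-1})$.  Average $O(\eps^{-2})$ runs for each action, return the largest average, and truncate the cost as before.

For the lower bound, embed a stopping problem with $T=H$.  At step $1$, every action draws $\xi_1$.  At step $t+1$ the state is $h_t$.  One action collects $g_t$ and moves to an absorbing state with no reward.  The other actions draw $\xi_{t+1}$, with reward $g_T$ if $t+1=T$ and zero otherwise.  The optimal value is $v$, and each call is simulated by at most one call in the stopping problem.
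\end{proof}

\section{The Upper Bound for Long Horizons}\label{sec:long}

Backward induction uses one level of nesting for every date.  For optimal stopping, we now make the number of levels depend only on the accuracy.

\subsection{Main Result}

\begin{theorem}[Quasi-Polynomial Optimal Stopping]\label{thm:long}
There are universal constants $C,\eps_0>0$ such that, for every $T\ge1$ and $0<\eps\le\eps_0$,
\[
\SC_{\Stop}(T,\eps)\le T^2\exp\bigl(C\log^2(1/\eps)\bigr).
\]
The same bound holds for the expected number of arithmetic operations, random draws, and payoff evaluations made by the algorithm.
\end{theorem}

\subsection{Discarding Most Dates}

\begin{lemma}[Horizon Reduction]\label{lem:thin}
Let $n\ge1$ be an integer and $K=n^2(n+1)$.  Every stopping problem with horizon $T$ and value $v$ can be converted into one with horizon $K$ and value $v'\in[v-3/n,v]$.  One call in the new problem is simulated by at most $(n+1)T^2$ calls in the original problem.
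\end{lemma}

\begin{proof}
Let $\bar g_t=\lfloor ng_t\rfloor/n$.  Call $t$ a \emph{record} of a path if $\bar g_s<\bar g_t$ for all $s>t$.  Let $p_t=\Prob_t[t\text{ is a record}]$, so that $p_T=1$.  The rounded payoffs strictly decrease along the records, so a path has at most $n+1$ of them.

Whenever a history $h_t$ is generated, simulate $n$ independent continuations of it.  \emph{Mark} date $t$ if it is a record of at least one continuation.  Given $h_t$ and the earlier marks, this happens with probability $1-(1-p_t)^n$, independently of the actual future.  Adding the marks to the history therefore leaves $V$ unchanged.  The expected number of marks is at most $n\sum_t\E p_t\le n(n+1)$.  Hence there are more than $K$ marks with probability at most $1/n$.

Let $t_1<t_2<\cdots$ be the marked dates.  The last one is $T$, and we set $t_i=T$ thereafter.  In the new problem, the history at stage $i\le K$ is the original history up to $t_i$, together with its marks.  The payoff is $g_{t_i}$.  One call advances to the next mark, which takes at most $T$ steps of cost at most $1+nT$ each.  Every stopping rule for the new problem is a stopping time for the marked process, so $v'\le v$.

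For the other inequality, let $\tau$ be optimal in the original problem.  Let $\tau'$ be the first marked date $t\ge\tau$ with $\bar g_t\ge\bar g_\tau$, or $\infty$ if there is none.  The event
\[
E_t:=\{\tau\le t,\ \bar g_t\ge\bar g_\tau,\ \tau'\ge t\}
\]
is determined by $h_t$ and the marks before $t$.  If $\tau'=\infty$, the last $t\ge\tau$ with $\bar g_t\ge\bar g_\tau$ is an unmarked record at which $E_t$ holds.  Since $np(1-p)^n\le1-(1-p)^n$ on $[0,1]$,
\[
\Prob[\tau'=\infty]
\le\sum_t\E\bigl[\1_{E_t}\,p_t(1-p_t)^n\bigr]
\le\frac1n\sum_t\E\bigl[\1_{E_t}\bigl(1-(1-p_t)^n\bigr)\bigr]
=\frac1n\sum_t\Prob[\tau'=t]\le\frac1n.
\]
In the new problem, stop on reaching $\tau'$, or at stage $K$ if $\tau'$ has not been reached.  With probability at least $1-2/n$, this rule collects $g_{\tau'}\ge g_\tau-1/n$.  Thus $v'\ge v-3/n$.
\end{proof}

\subsection{Geometric Convergence of the Dual Iteration}

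Consider a stopping problem with any horizon $K$.  For a bounded supermartingale $W\ge g$, the iteration of~\citep{chenglasserman} is
\begin{equation}\label{eq:dual}
(\Phi W)_t:=\E_t\max_{t\le s\le K}\Bigl\{g_s-\sum_{i=t}^{s-1}\bigl(W_{i+1}-\E_iW_{i+1}\bigr)\Bigr\}.
\end{equation}

\begin{lemma}[Each Iteration Halves the Error]\label{lem:halve}
Let $W\ge g$ be a supermartingale with $W_t-V_t\le\delta$ at every date and history, where $\delta>0$.  Then $\Phi W$ is a supermartingale dominating $g$, and $0\le(\Phi W)_t-V_t\le\delta/2$ at every date and history.
\end{lemma}

\begin{proof}
Let $A_t=\sum_{i<t}(W_i-\E_iW_{i+1})$.  This process is nondecreasing, $A_{t+1}$ is determined by $h_t$, and $M=W+A$ is a martingale.  We can write
\[
(\Phi W)_t=M_t+\E_t\max_{s\ge t}(g_s-M_s).
\]
The maximum decreases in $t$ and includes the term $s=t$.  So $\Phi W$ is a supermartingale dominating $g$, and therefore $\Phi W\ge V$.

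Fix $t$ and $h_t$.  Put $e=W_t-V_t\in[0,\delta]$, and define
\[
Z_s:=(W_s-g_s)+(A_s-A_t)\quad(s\ge t),
\qquad
Z_*:=\min_{s\ge t}Z_s.
\]
Both terms of $Z_s$ are nonnegative, and $(\Phi W)_t=W_t-\E_tZ_*$.

For $x\ge0$, let $\sigma$ be the first date $s\ge t$ such that $Z_s\le x$, or $s=K$, or $A_{s+1}-A_t>x$.  This is a stopping time, and $A_\sigma-A_t\le x$.  Optional stopping for the martingale $M$ and the supermartingale $V$ gives
\[
e\le\E_t\bigl[(W_\sigma-V_\sigma)+(A_\sigma-A_t)\bigr].
\]
The quantity in brackets is always at most $\delta+x$.  Suppose that $Z_*\le x$, and let $s$ be the first date with $Z_s\le x$.  Then $A_s-A_t\le x$, so the rule has not stopped earlier and $\sigma=s$.  Since $V\ge g$, the quantity in brackets is then at most $Z_\sigma\le x$.  We conclude that
\[
e\le x+\delta\,\Prob_t[Z_*>x]\qquad\text{for every }x\ge0.
\]
Integrating over $x\in[0,e]$ gives $\E_tZ_*\ge e^2/(2\delta)$.  Hence
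\[
(\Phi W)_t-V_t=e-\E_tZ_*\le e-\frac{e^2}{2\delta}\le\frac\delta2.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}

An error in $W$ can be amplified by a factor of order $K$ in \eqref{eq:dual}.  Lemma~\ref{lem:lip-sampler} absorbs this loss, because it achieves exponentially small bias at polynomial cost.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Apply Lemma~\ref{lem:thin} with $n=\lceil12/\eps\rceil$, and work in the resulting problem.  It has horizon $K=\Theta(\eps^{-3})$ and value $v'$ within $\eps/4$ of $v$.  Set $W^0\equiv1$ and $W^j=\Phi W^{j-1}$.  By Lemma~\ref{lem:halve},
\[
0\le\E W_1^j-v'\le2^{-j}.
\]

Let $B=12K^2$.  We claim that each $W_t^j(h_t)$ has a sampler with bias at most $B^j2^{-K}$, second moment at most $B^{2j}$, and at most $B^j-1$ expected calls.  For $j=0$, return $1$.

For $j\ge1$, first extend $h_t$ to a full path $h_K$.  Given this path, define a sampler $X\in\R^{K-t}$ with coordinates $i=t,\ldots,K-1$.  To produce $X_i$, draw a fresh extension $h'_{i+1}$ of $h_i$.  Run the sampler for $W^{j-1}_{i+1}$ at $h_{i+1}$ and at $h'_{i+1}$, and take the difference.  Conditionally on the path,
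\[
\bigl|\E X_i-(W_{i+1}^{j-1}-\E_iW_{i+1}^{j-1})\bigr|\le2B^{j-1}2^{-K},
\qquad
\E\|X\|_2^2\le4KB^{2j-2}.
\]
One run of $X$ makes at most $2KB^{j-1}$ calls in expectation.  Define
\[
f(x):=\max_{t\le s\le K}\Bigl\{g_s-\sum_{i=t}^{s-1}x_i\Bigr\}.
\]
This function is $1$-Lipschitz in $\ell_1$, hence $\sqrt K$-Lipschitz in $\ell_2$, and $f(0)\in[0,1]$.  Apply Lemma~\ref{lem:lip-sampler} to $f/\sqrt K$ with $L=K$, and multiply the output by $\sqrt K$.  Averaging over the path and using \eqref{eq:dual}, the resulting sampler $Y$ satisfies
\begin{align*}
|\E Y-W_t^j|&\le2KB^{j-1}2^{-K}+2KB^{j-1}2^{-K}\le B^j2^{-K},\\
(\E Y^2)^{1/2}&\le1+\sqrt{120K^3}\,B^{j-1}\le B^j.
\end{align*}
Its expected number of calls is at most $K+2K(K+1)B^{j-1}\le B^j-1$.  This proves the claim.

Take $j=\lceil\log_2(8/\eps)\rceil$.  Then $B^j=\exp(O(\log^2(1/\eps)))$, so $B^j2^{-K}\le\eps/8$ for small $\eps$.  Drawing $h_1$ and running the sampler for $W_1^j$ gives a variable whose mean is within $\eps/2$ of $v$.  Average $\lceil24B^{2j}/\eps^2\rceil$ copies, and truncate the cost as in the proof of Theorem~\ref{thm:upper}.  This uses $O(B^{3j}\eps^{-2})$ calls in the reduced problem.  Each costs at most $(n+1)T^2$ original calls, which gives the stated bound.  The expected number of other operations obeys the same recursion with $B$ enlarged by a constant factor.
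\end{proof}

\begin{remark}[A Nearly Optimal Stopping Rule]
The value estimator also yields a policy.  At each date, take the median of $O(\log(T/\eps))$ runs to estimate $V_t(h_t)$ within $\eps/4$, with failure probability $\eps/(2T)$.  Stop when the estimate is at most $g_t+\eps/4$, or at date $T$.  If every estimate is accurate, the resulting time $\widehat\tau$ satisfies $\widehat\tau\le\tau^*$ and $g_{\widehat\tau}\ge V_{\widehat\tau}-\eps/2$.  Since $\E V_{\min\{\widehat\tau,\tau^*\}}=v$, we get $\E g_{\widehat\tau}\ge v-\eps$.
\end{remark}

\end{document}
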